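# Maximum Entropy Misleads on Random Terrain: Sharp Laws for Speed and Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chang and Gao (2025) showed that states can be inserted into an MDP so as to mislead Maximum Entropy Reinforcement Learning (MaxEnt RL). We prove that entropy traps also arise with no adversary. An agent takes nearest-neighbor steps on $\mathbb Z^d$, $d\ge2$, and is rewarded for forward progress. Each site, independently and with a fixed probability, demands a precise action. This changes neither the optimal value nor the optimal route. We analyze the exact MaxEnt-optimal policy at a fixed temperature as the effective horizon $H=1/(1-\gamma)$ grows. Below a critical temperature, its long-run speed stays bounded away from zero. Above it, the speed is almost surely $\exp(-(C_*+o(1))H/(\log H)^{2/d})$, and we determine $C_*$. When the progress reward is removed, the diffusivity obeys a law of the same form, with a different constant, at every temperature. The Boltzmann policy of the ordinary optimal Q-function suffers neither slowdown.

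## 1. Introduction

MaxEnt RL (Ziebart, 2010; Haarnoja et al., 2018) is used largely because it is expected to explore well. Zhang, Chang and Gao (2025) identified an opposing effect. Good behavior may have to pass through critical states where few actions are acceptable, and the soft value then favors states where the choice of action matters little. Their theorem produces this effect by adding states with tuned rewards and action volumes. Their experiments suggest that it also occurs unaided in control tasks.

An existence theorem does not say whether such traps are typical, or how much harm they do. We answer both questions for a locomotion task in which the critical states are placed independently at random. They all have the same form, and their density may be arbitrarily small.

The results concern the exact, stochastic MaxEnt-optimal policy on $\mathbb Z^d$, $d\ge2$, with all other parameters fixed as $H\to\infty$.

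- **Control (Theorem 5.5).** There is a critical temperature $\alpha_c\in(0,\infty)$. Below it the agent earns a constant fraction of the optimal return. Above it, with high probability, the agent earns at most a vanishing fraction. In this second phase we determine the logarithm of its long-run speed to leading order.
- **Exploration (Theorem 6.1).** Without the progress reward, the agent diffuses more slowly than a uniformly random agent, by a factor $\exp(H^{1-o(1)})$. This holds at every fixed temperature, and we again find the leading constant.

The traps are clearings, that is, regions of logarithmic volume that happen to contain no critical state. They have no walls, and the optimal policy crosses them at full speed. The barriers around them exist only in the soft Q-values.

Section 4 explains the mechanism, Sections 5 and 6 state the results, and the Appendix proves them.

## 2. Related Work

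**Failures of MaxEnt RL.** Our critical states are copies of the narrow-action state in the toy example of Zhang et al. (2025). Han and Sung (2021) observed that entropy in the critic can hinder exploration by attracting the agent to states of high entropy. Arriojas et al. (2021) described long-horizon MaxEnt policies through Perron eigenvectors. Bilaï Biloa and Pierre-Louis (2026) studied how randomly placed traps change optimal navigation policies.

**Maximal entropy random walks.** Burda et al. (2009) argued, numerically and by a Lifshitz heuristic, that the undiscounted maximal entropy walk on a finite diluted lattice localizes in the largest clearing. That picture is the starting point of our analysis. Duboux, Gerin and Offret (2025) treated the undiscounted walk on $\mathbb Z$ with random loops rigorously, and found that it has positive speed.

**Walks in random potentials.** With a finite horizon and no discount, our model becomes a walk with drift weighted by a random potential. That path measure has a known transition between ballistic and sub-ballistic behavior (Sznitman, 1998; Zerner, 1998; Flury, 2007). Our threshold is the one found there, and we do not claim it as new. It corresponds to the edge of the flat spot in Hamilton–Jacobi homogenization (see Armstrong et al., 2014).

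The new results are the speed and diffusivity laws for the stationary discounted policy. This policy solves a nonlinear equation, and its transition probabilities depend on the entire terrain. That dependence also separates our problem from trapping of biased walks on percolation clusters (Fribergh and Hammond, 2014).

## 3. Preliminaries

Fix $d\ge2$, $p,\theta\in(0,1)$ and $K\in(0,\infty]$. The *terrain* $\xi$ is i.i.d. on $\mathbb Z^d$, with law $\mathbb P$. A site is *free* ($\xi=0$) with probability $p$ and *critical* ($\xi=1$) otherwise.

An action is a pair $(\mathbf e,u)$, where $\mathbf e$ is one of the $2d$ unit steps and $u\in[0,1]$. It moves the agent from $x$ to $x+\mathbf e$ and earns
$$r(x,\mathbf e,u)=\mathbf e\cdot\mathbf e_1-K\,\mathbf 1\{\xi(x)=1,\ u>\theta\}.$$
When $K=\infty$, the imprecise actions are forbidden.

On every terrain $V^*\equiv H$ and $Q^*=r+\gamma H$. Write $h=1/\alpha$, where $\alpha>0$ is the temperature. The Boltzmann policy $\propto e^{Q^*/\alpha}$ moves with speed $\sinh h/(d-1+\cosh h)$, whatever the terrain and the discount.

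We measure entropy relative to the uniform distribution on actions, which only shifts values by a constant. Put
$$b=-\log\big(\theta+(1-\theta)e^{-K/\alpha}\big),\qquad q=b\xi,\qquad f=V_{\rm soft}/\alpha .$$
After integrating out $u$, the soft Bellman equation reads
$$f(x)=-q(x)+\log\Big(\frac1{2d}\sum_{\mathbf e}\exp\big(h\,\mathbf e\cdot\mathbf e_1+\gamma f(x+\mathbf e)\big)\Big).\tag{1}$$
Let $P$ be the kernel of simple random walk $(S_t)$, whose expectation is written $E_x$. The bounded solution of (1) is
$$f(x)=\max_\pi\ \mathbf E^\pi_x\sum_{t\ge0}\gamma^t\Big[h(X_{t+1}-X_t)\cdot\mathbf e_1-q(X_t)-\mathrm{KL}\big(\pi(X_t,\cdot)\,\|\,P(X_t,\cdot)\big)\Big].\tag{2}$$

Define $U(x)=hx_1+\gamma f(x)$, $\psi=e^U$ and $g=f/H$. Then (1) becomes
$$P\psi=e^{q+g}\psi.\tag{3}$$
Write $\mathbf P_x$ for the law of the MaxEnt agent's position $(X_t)$ on a given terrain. This chain is reversible, with conductances $w(x,y)=\psi(x)\psi(y)$. A nearest-neighbor path $x_0,\dots,x_n$ has probability
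$$(2d)^{-n}\exp\Big(-\sum_{t<n}(q+g)(x_t)\Big)\frac{\psi(x_n)}{\psi(x_0)}.\tag{4}$$

Two classical constants enter the results.

The first is the *Lyapunov exponent* $m=m(b)>0$. With $\tau_y$ the hitting time of $y$,
$$a(x,y)=-\log E_x\big[e^{-\sum_{t<\tau_y}q(S_t)};\,\tau_y<\infty\big],\qquad m=\lim_{k\to\infty}\frac{\mathbb E\,a(0,k\mathbf e_1)}k .$$
It is the entropic cost of travel per unit distance. We set $\rho=h/m$.

The second is the *Lifshitz constant* $\kappa=\omega_d\,\nu_d^{d/2}\log(1/p)$. Here $\omega_d$ is the volume of the unit ball, and $\nu_d$ is the principal Dirichlet eigenvalue of $-\Delta/(2d)$ in that ball. For $j\in\{d-1,d\}$, set
$$\lambda_j=\Big(\frac{\kappa}{j\log H}\Big)^{2/d},\qquad \delta_j=H\lambda_j .$$

## 4. A Toy Example

Suppose an agent must choose between two permanent regimes. On a trail it earns 1 per step, but only a fraction $\theta$ of its actions is allowed. In a clearing it earns nothing and every action is allowed. The soft values are $H(1-\alpha\log(1/\theta))$ and $0$. The clearing therefore wins when $\alpha>1/\log(1/\theta)$.

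On random terrain, clearings are finite and the agent eventually leaves them. The following heuristic, which the proofs do not rely on, predicts how long this takes when $h<m$.

Staying in a free ball of radius $r$ costs about $\nu_d/r^2$ in entropy per step. A clearing with cost $\lambda$ has probability about $\exp(-\kappa\lambda^{-d/2})$. So $f\approx0$ in a very large clearing, while $f\approx-\delta$ far from it, where $\delta/H$ is the cost of the best ordinary clearing within reach.

At distance $n$ downstream of the large clearing, the agent can either return or settle for an ordinary clearing. Relative to its value in the large clearing, $U$ is then about $\max(-mn,\ hn-\delta)$. The minimum over $n$ is $-\delta/(1+\rho)$. Conductances are of order $e^{2U}$, so escape takes time $\exp(2\delta/(1+\rho))$.

The reachable region has volume about $H^d$, which suggests $\delta=\delta_d$. For the speed this guess is wrong. The longest delays occur where the ordinary clearings are missing, and removing $H^{1-c}$ of them has probability $e^{-o(\delta)}$. Only clearings of density at least $H^{-(d-1)}$ are too numerous to remove. The correct value is $\delta_{d-1}$.

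## 5. Entropy Traps on Random Terrain

Call $x_1$ the *level* of $x$, and let $T_n$ be the hitting time of level $n$. The lower and upper speeds are
$$v_-=\liminf_{t\to\infty}\frac{X_t\cdot\mathbf e_1}t,\qquad v_+=\limsup_{t\to\infty}\frac{X_t\cdot\mathbf e_1}t .$$
Let $J$ be the expected discounted reward of the MaxEnt policy from the origin, without the entropy bonus. It is a function of the terrain, and the optimal return is $H$.

**Definition 5.1 (Crossing times).** Let $W=4\lceil H^3\rceil$. Freeze the terrain on $\{x_1\le W/2\}$, and average $\mathbf E_0[T_{2W}-T_W]$ over the remaining terrain. Let $M_-$ and $M_+$ be the infimum and supremum of this average over all frozen configurations.

The main theorem follows from three lemmas.

- *Reduction* converts crossing times into almost sure bounds on the speed.
- *Escape* shows that deeper traps than those of Section 4 are too rare to matter.
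- *Trapping* shows that traps of that depth exist and that the agent enters them. This needs an argument, because the policy reacts to a trap long before reaching it.

**Lemma 5.2 (Reduction).** For large $H$, almost surely,
$$\frac{W}{2M_++1}\le v_-\le v_+\le\frac{4W}{M_-}.$$

**Lemma 5.3 (Escape).** If $\rho>1$, then $M_+=O(W)$. If $\rho<1$, then $M_+\le\exp\big((2+o(1))\,\delta_{d-1}/(1+\rho)\big)$.

**Lemma 5.4 (Trapping).** If $\rho<1$, then $M_-\ge\exp\big((2-o(1))\,\delta_{d-1}/(1+\rho)\big)$.

**Theorem 5.5 (Random Terrain Misleads MaxEnt RL).** Fix $d\ge2$, $p,\theta\in(0,1)$ and $K\in(0,\infty]$. There is $\alpha_c\in(0,\infty)$ such that $\rho>1$ for $\alpha<\alpha_c$ and $\rho<1$ for $\alpha>\alpha_c$. Fix $\alpha$ and let $H\to\infty$.

1. If $\alpha<\alpha_c$, there is $c>0$ such that $v_-\ge c$ almost surely for all large $H$. Moreover, $\mathbb P(J\ge cH)\to1$.
2. If $\alpha>\alpha_c$, then almost surely both $v_-$ and $v_+$ equal
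$$\exp\left(-\Big(\frac{2}{1+\rho}+o(1)\Big)\Big(\frac{\kappa}{d-1}\Big)^{2/d}\frac{H}{(\log H)^{2/d}}\right),$$
where the error terms are bounded by a deterministic $o(1)$. Moreover, $\mathbb P\big(J\le CH/(\log H)^{2/d}\big)\to1$ for some constant $C$.

**Corollary 5.6.** Let $K=\infty$. Then
$$\alpha_c=\frac1m\le\frac1{\log\big(1/(p+(1-p)\theta)\big)},\qquad \frac2{1+\rho}=\frac{2\alpha}{\alpha+\alpha_c}.$$
Hence any fixed temperature is supercritical once $p$ and $\theta$ are small enough. On the same terrains, the Boltzmann policy of $Q^*$ has return $H\sinh h/(d-1+\cosh h)$. It is also the Boltzmann policy of its own plain Q-function.

**Remark 5.7.** The speed law concerns $t\to\infty$, and its constant is set by rare configurations. The bound on $J$ shows that the failure is already present over one horizon from a typical starting point.

## 6. Exploration on Random Terrain

Now delete the term $\mathbf e\cdot\mathbf e_1$ from the reward. This models a sparse-reward task whose goal has not been found. Equations (1)–(4) hold with $h=0$. The Boltzmann policy of $Q^*$ moves as a simple random walk, with variance $1/d$ per step and coordinate.

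For the MaxEnt agent, the conductances are stationary and ergodic. For fixed $H$ they are bounded above and below. Averaged over the terrain, the rescaled position therefore converges to Brownian motion with covariance $\sigma^2I$ (De Masi et al., 1989).

**Theorem 6.1 (Entropy Suppresses Exploration).** Fix $d\ge2$, $p,\theta\in(0,1)$, $K\in(0,\infty]$ and any $\alpha>0$. Without the progress reward, as $H\to\infty$,
$$\sigma^2=\exp\left(-(2+o(1))\Big(\frac\kappa d\Big)^{2/d}\frac{H}{(\log H)^{2/d}}\right).$$

The leading constant does not depend on $\alpha$, $\theta$ or $K$. No fixed choice of temperature or penalty changes it.

## 7. Conclusion

In this model, independent variation in the precision that states demand is enough to create entropy traps. Above a critical temperature they destroy the return, and at every fixed temperature they suppress reward-free exploration. Both effects disappear when the Boltzmann policy uses $Q^*$ in place of the soft Q-function.

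We have treated deterministic lattice dynamics and the exact stochastic policy. We have not treated training with function approximation, evaluation by the most likely action, or the case $\alpha=\alpha_c$. We bound $v_-$ and $v_+$ without proving that they coincide, and we give no rate for the $o(1)$ terms.

## Appendix A. Full Proofs

### A.1 Conventions and cited results

Distances are in the sup norm, and $B(x,n)$ is the cube of radius $n$. Two sites are $*$-adjacent if they are at distance 1.

We fix a small $\eta>0$ and take $H$ large. Constants $c,C$ may depend on $\eta$ and on the model, but not on $H$. The constant in $O(\eta)$ does not depend on $\eta$. We use the scales
$$\ell=\lceil(\log\log H)^2\rceil,\quad L=\lceil\log H\rceil,\quad n_0=\lceil H^{3/4}\rceil,\quad R=\lceil H\log^2H\rceil .$$
Note that $n_0$ and $H/L^2$ are $o(\delta_j)$, because $d\ge2$.

We use the following published results.

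**(F1)** (Zerner, 1998.) There is a norm $\mu$, invariant under the lattice symmetries, with $\mu(\mathbf e_1)=m$ and $a(0,y)=\mu(y)+o(|y|)$ almost surely. Symmetry and convexity give $\mu(y)\ge m|y|$.

**(F2)** (Kosygina et al., 2011.) As $b\to0$, $m(b)\sim\sqrt{2d(1-p)b}$.

**(F3)** (Donsker and Varadhan, 1979; for finite $b$, Antal, 1995, and Biskup and König, 2001.) For the continuous-time walk with generator $P-I$, as $t\to\infty$,
$$\log\mathbb E\,E_0\,e^{-\int_0^tq(S_u)\,du}\sim-\min_{s>0}\,(ts+\kappa s^{-d/2}).$$

**(F4)** (De Masi et al., 1989.) When $h=0$, with $w(x)=\sum_yw(x,y)$,
$$\sigma^2=\frac1{\mathbb E\,w(0)}\inf_F\ \mathbb E\sum_{\mathbf e}w(0,\mathbf e)\big(F(\mathbf e)-F(0)\big)^2.$$
The infimum is over $F(x)=x_1+\chi(x)$, where $\chi$ is a stationary, square-integrable function of the terrain.

We also use the standard *Peierls bound*. Suppose the cubes of a tiling fail with probability at most $\varepsilon$, with bounded range of dependence in units of the tiling. Fix a fraction and a bounded adjacency range. The probability that some connected set of $k$ cubes, containing a given cube, has at least that fraction of failures is at most $(C\varepsilon^c)^k$. This follows by counting the sets and extracting independent subfamilies.

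Let $\lambda(D)$ be the lowest Dirichlet eigenvalue of $I-P+q$ on a finite set $D$. Call a cube $B(z,L)$ *$s$-deep* if its eigenvalue is less than $s$.

We have $e^{-t\lambda(D)}\le\sum_{x\in D}E_xe^{-\int_0^tq}$. Apply Markov's inequality and (F3), choosing $t$ so that the minimum is attained at $s=A\lambda_j$. For fixed $A>0$ this gives
$$\mathbb P\big(B(z,L)\text{ is }A\lambda_j\text{-deep}\big)\le H^{-jA^{-d/2}+o(1)}.\tag{5}$$

We also have
$$\lambda(D)\ge s-C/L^2\quad\text{if no $s$-deep cube meets }D.\tag{6}$$
To see this, take translates $\chi_z$ of a tent function supported in $B(0,L)$, normalized so that $\sum_z\chi_z^2=1$. For neighbors $x,y$, $\sum_z(\chi_z(x)-\chi_z(y))^2\le C/L^2$. So the quadratic forms of the functions $\chi_z\varphi$ sum to at most that of $\varphi$ plus $C\|\varphi\|^2/L^2$.

### A.2 Estimates valid on every terrain

**Lemma A.1.**

(a) $|f|\le CH$ and $|f(x)-f(y)|\le C|x-y|$. Hence all transition probabilities are at least $c$, and $w(x)\asymp\psi(x)^2$.

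(b) If two terrains agree on $B(x,n)$, their values $f(x)$ differ by at most $CH\gamma^n$.

(c) If $\xi'\le\xi$ and the two agree outside $\mathcal C$, then $0\le f'(x)-f(x)\le bH\,\mathbf P'_x(\text{hit }\mathcal C)$.

(d) If a finite set $D$ is free and $\lambda(D)<1$, then $\max_Df\ge H\log(1-\lambda(D))$.

*Proof.* Equation (1) gives $|f|\le(b+h)H$. For neighbors it gives $\gamma f(y)\le f(x)+b+h+\log 2d$. These imply (a). Part (b) follows by iterating the contraction in (1). For (c), use monotonicity, and insert the optimal policy of $\xi'$ into (2) for $\xi$.

For (d), let $\varphi\ge0$ be the principal eigenfunction on $D$. By (3),
$$\langle\varphi,e^g\psi\rangle=\langle P\varphi,\psi\rangle\ge(1-\lambda(D))\langle\varphi,\psi\rangle .$$
So $e^g\ge1-\lambda(D)$ somewhere on $D$. ∎

**Lemma A.2.** Let $A,A'$ be disjoint sets and $w,w'$ two systems of conductances. Let $\Sigma$ be the sum of $|\log(w'/w)|$ over edges with an endpoint outside $A\cup A'$. The two probabilities of hitting $A$ before $A'$ differ by a factor of at most $e^{2\Sigma}$.

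*Proof.* First add the exterior of a large cube to $A'$. By Wilson's algorithm (Lyons and Peres, 2016, Chapter 4), the probability is a ratio of two sums of weights of spanning forests rooted in $A\cup A'$. Each weight changes by a factor of at most $e^\Sigma$. Now let the cube grow. ∎

**Lemma A.3.** Let $h>0$.

(a) The expected time spent $n$ or more levels below the starting point is at most $e^{CH-hn}$.

(b) The time needed to gain $2W$ levels has second moment at most $e^{CH}$.

(c) Almost surely, $\limsup_n T_n/n\le e^{CH}$.

*Proof.* The conductances are within a factor $e^{CH}$ of $e^{h(x_1+y_1)}$. The chain with the latter conductances has spectral radius $d/(d-1+\cosh h)<1$. By comparison of Dirichlet forms, our chain has spectral radius at most $1-\vartheta$, where $\vartheta=e^{-CH}$. Thus $\mathbf P_x(X_t=y)\le\sqrt{w(y)/w(x)}\,e^{-\vartheta t}$. For every integer $n$ it follows that
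$$\mathbf P_x\big((X_t-x)\cdot\mathbf e_1\le n\big)\le(2t+1)^de^{CH+hn-\vartheta t}.$$
Summation over $t$ gives (a) and (b). The Borel–Cantelli lemma gives (c). ∎

### A.3 Upper bounds on the soft value

Let $\tau$ be the first time the simple random walk is at distance $n$ from $x$, and define
$$Z_n^s(x)=E_x\exp\Big(-\sum_{t<\tau}(q(S_t)-s)\Big).$$
Tile $\mathbb Z^d$ by *cells* of side $\ell$. A cell is *leaky* if it contains a site $x$ with $Z^0_\ell(x)>e^{-(m-\eta)\ell}$.

The probability that a cell is leaky tends to zero. Indeed, (F1) gives $Z_n^0(0)\le\sum_{|y|=n}e^{-a(0,y)}\le e^{-(m-o(1))n}$ almost surely. If $|x-x'|\le\varepsilon\ell$, forcing the walk from $x'$ to $x$ gives
$$Z_\ell^0(x)\le e^{C\varepsilon\ell}Z^0_{\lfloor(1-\varepsilon)\ell\rfloor}(x').$$
So, with $\varepsilon$ small, it suffices to check a bounded number of points in each cell.

Call $z$ *$\eta$-opaque* if every $*$-connected set of $k$ cells that meets $B(z,20R)$, with $n_0/(2\ell)\le k\le H$, contains at most $\eta k$ leaky cells. This event depends only on the terrain in $B(z,21R)$. By the Peierls bound, with probability tending to one, all sites of a given cube of side $R$ are $\eta$-opaque.

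The next lemma shows that a small reward $s$ per step does not make travel cheaper, provided $s$ stays below the spectrum.

**Lemma A.4 (Cost of travel).** Let $z$ be $2\eta$-opaque, $x\in B(z,20R)$ and $n_0\le n\le H$. Suppose either that $s=0$, or that $0<s\le C\lambda_d$ and $\lambda(B(x,n))\ge s+c\lambda_d$. Then
$$Z_n^s(x)\le e^{-m'n},\qquad\text{where } m'=m-O(\eta).$$

*Proof.* Let $D=\{y:|y-x|<n\}$. We first bound exit weights crudely.

Let $e^{-\zeta}$ be the Perron eigenvalue of $e^{-q}P$ on $D$, with eigenfunction $\varphi$. Then
$$\langle\varphi,(I-P+q)\varphi\rangle=\sum\varphi^2\,(1+q-e^{q-\zeta})\le\zeta\|\varphi\|^2,$$
so $\zeta\ge\lambda(D)$. The matrix $e^{-q}P$ is conjugate, by a bounded diagonal matrix, to a symmetric one. By Cauchy–Schwarz, its $t$-th power on $D$ has row sums at most $C(2t+1)^{d/2}e^{-\lambda(D)t}$.

Multiply by $e^{s(t+1)}$ and sum over $t$. For any $A\subseteq D$ with exit time $\tau_A$, and any $y\in A$, we get
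$$E_y\exp\Big(-\sum_{t<\tau_A}(q(S_t)-s)\Big)\le\Gamma:=(\log H)^C.\tag{7}$$
This is trivially true when $s=0$.

Let $u(y)$ be the left side of (7) for $A=D$, with $u=1$ outside $D$. Set $x_0=x$ and $A_k=\bigcup_{i<k}\{y:|y-x_i|<\ell\}$. Let $x_k$ maximize $u$ on the outer boundary of $A_k$. The points $x_k$ lie in distinct cells, and these cells form a $*$-connected set.

For $k<N:=\lfloor n/\ell\rfloor$ we have $A_{k+1}\subseteq D$. Stop the walk from $x_k$ at distance $\ell$, and then apply (7) to $A_{k+1}$. This gives
$$u(x_k)\le\Gamma\,Z_\ell^s(x_k)\,u(x_{k+1}).$$
Since $s\ell^2\to0$, the exit time from a cube of radius $\ell$ satisfies $Ee^{s\tau/\eta}\le2$. Hölder's inequality then gives $Z^s_\ell\le2(Z_\ell^0)^{1-\eta}$.

At most $2\eta N$ of the cells are leaky, and $u(x_N)\le\Gamma$. Hence
$$u(x)\le\Gamma(2\Gamma)^N\exp\big(-(1-\eta)(m-\eta)(1-2\eta)N\ell\big).$$
The claim follows because $\log\Gamma=o(\ell)$. ∎

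Suppose now that $0\le h<m$, and take $\eta$ small enough that $h<m'$. Let $C_1$ be the Lipschitz constant of $f$. Suppose Lemma A.4 applies at $x$ with $n=n_0$, and that $f(x)\ge-sH+C_1n_0$.

Then $g\ge-s$ on $B(x,n_0)$. By (4), $\psi(x)\le Z^s_{n_0}(x)\max_{|y-x|=n_0}\psi(y)$. So there is a site $y$ with
$$|y-x|=n_0,\qquad U(y)\ge U(x)+m'n_0,\qquad f(y)\ge f(x)+(m'-h)n_0.\tag{8}$$
We call this an *ascent step*.

**Lemma A.5.** Let $0\le h<m$, and let $z$ be $2\eta$-opaque. Then $f\le C_1n_0$ on $B(z,19R)$. If in addition no $(1-\eta)\lambda_d$-deep cube meets $B(z,20R)$, then $f\le-(1-2\eta)\delta_d+C_1n_0$ on $B(z,19R)$.

*Proof.* Take $s=0$ for the first claim. For the second, take $s=(1-2\eta)\lambda_d$ and use (6). From a site that violates the bound, ascent steps can be repeated as long as they stay in $B(z,20R-n_0)$. Within total distance $CH<R/2$ they produce a value larger than Lemma A.1(a) allows. ∎

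### A.4 Lower bounds on the soft value

**Lemma A.6.** For $j\in\{d-1,d\}$ there is an event, determined by the terrain in $B(x,R)$, on which $f(x)\ge-(1+2\eta)\delta_j$. It fails with probability at most $\exp(-H^{d-j+c})$.

*Proof.* Choose $r$ with $\nu_d/r^2=(1+\eta/2)\lambda_j$. A free Euclidean ball of radius $r$ has eigenvalue at most $(1+\eta)\lambda_j$ for large $H$. A given such ball is free with probability $H^{-j(1+\eta/2)^{-d/2}+o(1)}$.

The cube $B(x,H^{1-\varepsilon})$ contains $H^{d(1-\varepsilon)-o(1)}$ disjoint balls of this radius. For small $\varepsilon$, the probability that none is free is at most $\exp(-H^{d-j+c})$. If one is free, apply Lemma A.1(d) and (a). ∎

**Lemma A.7.** There are $\varepsilon>0$ and an event, determined by the terrain in $B(x,R)$ and failing with probability at most $\exp(-cH^{5/4})$, on which the following holds. If $f(x)\le\varepsilon H$, then
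$$|U(x+n\mathbf e_1)-U(x)|\le(m+3\eta)n+Cn_0\qquad(0\le n\le\varepsilon H).\tag{9}$$

*Proof.* Let $\tilde a$ be defined like $a$, with the restriction $\tau_y\le t_0$. By the definition of $m$ and monotone convergence, we can fix $k$ and $t_0\ge k$ with $\mathbb E\,\tilde a(0,\pm k\mathbf e_1)\le(m+\eta)k$.

Consider a line of points $y_i=x'+ik\mathbf e_1$. The variables $\tilde a(y_i,y_{i+1})$ are bounded and have finite range of dependence, and so do the variables $\tilde a(y_{i+1},y_i)$. Call the line *cheap* if, for every $j\le H$, the first $j$ variables of each kind sum to at most $(m+2\eta)kj+n_0$. Hoeffding's inequality, applied to residue classes of $i$, shows that a line is cheap with probability at least $1-e^{-cn_0}$.

Since $d\ge2$, there are $c\sqrt H$ independent such lines with $|x'-x|\le\sqrt H$. Our event is that one of them is cheap.

If $f(x)\le\varepsilon H$, then $g\le C\varepsilon$ on $B(x,2\varepsilon H)$. The agent's probability of going from $y_i$ to $y_{i+1}$ within $t_0$ steps is at most one. By (4), within this region,
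$$U(y_{i+1})-U(y_i)\le\tilde a(y_i,y_{i+1})+C\varepsilon t_0 ,$$
and likewise in the opposite direction. Choose $\varepsilon$ with $C\varepsilon t_0\le\eta k$. Sum along the cheap line, and use the Lipschitz bound at both ends. ∎

Call $x$ *good* if the events of Lemma A.7 and of Lemma A.6 with $j=d-1$ both hold. A site fails to be good with probability at most $\exp(-H^{1+c})$.

**Lemma A.8.** Let $h>m+3\eta$. If all sites in $B(x,R)$ are good, then $f(x)>\varepsilon H$.

*Proof.* Otherwise (9), with $n=\lfloor\varepsilon H\rfloor$, gives $f(x+n\mathbf e_1)\le f(x)-cH$. The hypothesis of (9) then holds at the new site. A bounded number of repetitions contradicts $|f|\le CH$. ∎

### A.5 Proof of Lemma 5.2

Let $\mathcal F_k$ be generated by the path up to $T_{kW}$ and the terrain on levels at most $kW+W/2$. Put
$$\Delta_k=T_{(k+2)W}-T_{(k+1)W},\qquad N_k=\sum_{t<T_{kW}}\gamma^{\,kW-X_t\cdot\mathbf e_1}.$$
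By Lemma A.1(b), changing the unrevealed terrain changes the log-likelihood of the observed path by at most $CH\gamma^{W/2}N_k$. Also $\gamma^{W/2}\le e^{-2H^2}$.

Call $k$ *regular* if $N_k\le e^{H^2}$. For regular $k$, Bayes' rule shows that the conditional law of the unrevealed terrain has density between $1/2$ and $2$ with respect to the product law. The conditional mean of $\Delta_k$ given $\mathcal F_k$ then lies in $[M_-/2,\,2M_+]$. For every $k$ it is at most $e^{CH}$.

We have $\sum_{k\le n}N_k\le T_{nW}/(1-\gamma^W)\le2T_{nW}$. By Lemma A.3(c), the irregular indices have upper density at most $e^{CH-H^2}$.

The variable $\Delta_k$ is $\mathcal F_{k+2}$-measurable, and the second moments are bounded uniformly in $k$. The martingale strong law, applied separately to even and odd $k$, gives
$$M_-/4\le\liminf_n T_{nW}/n\le\limsup_n T_{nW}/n\le2M_++1 .$$
By Lemma A.3(a) and Borel–Cantelli, for all large $n$ the agent stays above level $nW-\sqrt n$ after time $T_{nW}$. The bounds on $v_\pm$ follow. ∎

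### A.6 Proof of Lemma 5.3

Let $N=\lceil e^{C_2H}\rceil$, with $C_2$ large, and let
$$\Omega=\{y:\ 3W/4<y_1<2W,\ |y|\le N\}.$$
Whether the sites within distance $R$ of $\Omega$ are good depends only on the unfrozen terrain. They are all good except with probability $\exp(-H^{1+c})$. By Lemma A.3(b), the exceptional terrains contribute at most 1 to $M_+$.

After $T_W$, the agent leaves $\Omega$ through level $2W$, unless it backtracks $W/4$ levels or $T_{2W}\ge N$. By Lemma A.3 and Cauchy–Schwarz, these two events contribute at most 1. It remains to bound $\mathbf E_y\tau_\Omega$ for $y\in\Omega$, where $\tau_\Omega$ is the exit time, assuming that all these sites are good. Note that $U$ varies by at most $CW$ on $\Omega$.

**Case $\rho>1$.** Lemma A.8 gives $g>\varepsilon$ on $\Omega$. By (4), $\mathbf P_y(\tau_\Omega>t)\le e^{CW-\varepsilon t}$. So $\mathbf E_y\tau_\Omega\le CW$.

**Case $\rho<1$.** Write $\delta=\delta_{d-1}$ and
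$$\Phi=\frac{\delta}{1+\rho}=\frac{m\delta}{m+h}.$$
From each $y\in\Omega$ we build a path out of $\Omega$, of length at most $CH^4$, on which $U\ge U(y)-\Phi-O(\eta)\delta$.

At a site with $f\ge1$, equation (3) provides a neighbor where $U$ is larger by at least $1/H$. Follow such neighbors. After at most $CWH$ steps, we either leave $\Omega$ or reach a site $x$ with $f(x)<1$. From $x$, go straight in direction $\mathbf e_1$.

For $n\le\delta/(m+h)$, inequality (9) gives
$$U(x+n\mathbf e_1)-U(x)\ge-\Phi-O(\eta)\delta .$$
For larger $n$, Lemma A.6 gives the lower bound $hn-(1+2\eta)\delta-C$, which is again at least $-\Phi-O(\eta)\delta$. Erase any loops from the path.

Let $\varphi$ vanish outside $\Omega$. Cauchy–Schwarz along the path from $y$ gives
$$w(y)\varphi(y)^2\le CH^4e^{2\Phi+O(\eta)\delta}\sum_{\{x,x'\}\in\text{path}}w(x,x')\big(\varphi(x)-\varphi(x')\big)^2 .$$
Each edge lies on at most $(CH^4)^d$ of the paths. Summing over $y$ shows that the chain killed outside $\Omega$ has spectral radius at most $1-\vartheta$, where $\vartheta=e^{-2\Phi-O(\eta)\delta}$. Therefore
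$$\mathbf P_y(\tau_\Omega>t)\le\Big(\sum_{x\in\Omega}\frac{w(x)}{w(y)}\Big)^{1/2}e^{-\vartheta t}\le e^{CW-\vartheta t}.$$
So $\mathbf E_y\tau_\Omega\le CW/\vartheta$. Since $\eta$ is arbitrary, the lemma follows. ∎

### A.7 Proof of Lemma 5.4

Keep $\delta$ and $\Phi$ as above, write $\lambda=\lambda_{d-1}$, and fix the frozen configuration. For a site $x$, put $z=x+10R\mathbf e_1$.

Call $x$ *admissible* if all of the following hold:

- $z$ is $\eta$-opaque;
- no $(\lambda/3)$-deep cube meets $B(z,20R)$;
- at most $H^{1-c}$ cubes that are $(1-\eta)\lambda$-deep meet $B(z,R)$.

Apply (5) and Markov's inequality, noting that $(d-1)3^{d/2}>d$ and $(d-1)(1-\eta)^{-d/2}>d-1$. For small $c$, with probability tending to one, all sites of a given cube of side $R$ are admissible. Admissibility depends only on the terrain in $B(x,40R)$.

Call $x$ a *pioneer* if the agent visits $x$ before it visits $B(z,2R)$.

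**Step 1: the agent meets an admissible pioneer.** We claim that
$$\sum_{x:\ 5W/4\le x_1\le3W/2}\mathbb E\big[\mathbf 1\{x\text{ admissible}\}\,\mathbf P_0(x\text{ pioneer})\big]\ge\tfrac12.\tag{10}$$

Tile $\mathbb Z^d$ by *blocks* of side $R$. Starting from the block that contains $X_{T_{3W/2}}$, build a chain of blocks backward in time. Let $x$ be the first visited site of the current block.

- If $x$ is a pioneer, move to the block from which $x$ was entered. This lowers the block level by at most 1.
- Otherwise, move to a block containing a site of $B(z,2R)$ that was visited before $x$. This raises the block level by at least 8.

Entrance times strictly decrease, so the chain is self-avoiding. Its steps are bounded, and it never rises above its starting level. Hence at least half of its first $k=\lfloor W/(8R)\rfloor$ blocks are entered at pioneers. These pioneers have levels in $[5W/4,3W/2]$.

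By Lemma A.3(b), the chain starts within distance $e^{CH}$ of the origin, with probability tending to one. Since $k/H\to\infty$, the Peierls bound survives a union bound over these starting blocks. So, with probability tending to one, fewer than half of the $k$ blocks contain an inadmissible site. Some pioneer is then admissible, which proves (10).

**Step 2: build a trap.** Fix an admissible $x$ in this range of levels, and modify the terrain twice.

Obtain $\xi^1$ from $\xi$ by making every $(1-\eta)\lambda$-deep cube that meets $B(z,R)$ entirely critical. Eigenvalues increase with $q$, so no such deep cube remains.

Let $I$ be the segment from $x$ to $z$. Obtain $\xi^2$ from $\xi^1$ by making free the cubes of radius $L$ centered at the points $z-i\lceil\sqrt H\rceil\mathbf e_1$ of $I$. Let $\mathcal C$ be the union of $I$ and these cubes. Superscripts will indicate the terrain.

The first modification creates no leaky cell. The second affects $H^{1/2+o(1)}=o(n_0/\ell)$ cells. So $z$ is $2\eta$-opaque in both terrains. Lemma A.5 and Lemma A.1(a),(d) give
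$$f^2\le C_1n_0\ \text{ on }B(z,19R),\qquad |f^2|=o(\delta)\ \text{ on }\mathcal C.\tag{11}$$

**Step 3: the agent reaches $\mathcal C$.** By Lemma A.1(b), the changes in log-conductance from $\xi$ to $\xi^1$ sum to $o(1)$ over the edges with an endpoint outside $B(z,2R)$. Lemma A.2 gives
$$\mathbf P^1_0(\text{hit }x)\ge\tfrac12\,\mathbf P_0(x\text{ pioneer}).$$

Let $A$ consist of $\mathcal C$, the sites where $f^2-f^1\ge H^{-3d}$, and the neighbors of those sites. On an edge with an endpoint outside $A$, the change in log-conductance from $\xi^1$ to $\xi^2$ is at most
$$C\min\big(H^{-3d},\ H\gamma^{\operatorname{dist}(\cdot,\,\mathcal C)}\big).$$
These changes sum to $o(1)$. Lemma A.2 gives $\mathbf P_0^2(\text{hit }A)\ge\frac12\mathbf P_0^1(\text{hit }x)$.

By Lemma A.1(c) and (a), from any site of $A$ the agent on $\xi^2$ hits $\mathcal C$ with probability at least $cH^{-3d-1}$. Thus
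$$\mathbf P_0^2(\text{hit }\mathcal C)\ge H^{-C}\,\mathbf P_0(x\text{ pioneer}).\tag{12}$$

**Step 4: from $\mathcal C$ the agent reaches $z$.** In this step and the next, the terrain is $\xi^2$.

Let $y\in\mathcal C\setminus\{z\}$. By (11), there is a path in $\mathcal C$ from $y$ to $z$ on which $U\ge U(y)-o(\delta)$. The expected number of visits to $y$ before hitting $z$ is at most $w(y)$ times the resistance of this path. It is therefore $e^{o(\delta)}$.

Choose $n=\lfloor c\delta\rfloor$ with $c$ small enough that $f\ge-\delta/4$ on $B(y,n)$. Outside $\mathcal C$, the terrains $\xi^1$ and $\xi^2$ agree. By (4) and (11), the probability of reaching distance $n$ from $y$ without returning to $\mathcal C$ is at most
$$e^{b}\,Z_n^{\lambda/4}(y;\xi^1)\,e^{hn+o(\delta)}\le e^{-(m'-h)n+o(\delta)}.$$
Here Lemma A.4 applies by (6) and admissibility.

The chain is transient by Lemma A.3(a). Decompose a path that never hits $z$ according to its last visit to $\mathcal C$. From any point of $\mathcal C$, the probability of missing $z$ is at most
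$$|\mathcal C|\,e^{-(m'-h)n+o(\delta)}\le\tfrac12 .$$

**Step 5: the barrier around $z$.** We claim that, for $y\in B(z,R/2)$,
$$U(y)-hz_1\le\max\big\{h(y_1-z_1)-(1-2\eta)\delta,\ -m'\operatorname{dist}(y,I)\big\}+o(\delta).\tag{13}$$
If $f(y)<-(1-2\eta)\delta+C_1n_0$, the first term gives the bound.

Otherwise, take ascent steps (8) with $s=(1-2\eta)\lambda$, for as long as the current site is farther than $2n_0$ from $I$. These steps are available by (6), because the cube of radius $n_0$ around such a site misses $\mathcal C$ and so carries the terrain $\xi^1$.

Each step raises $f$ by $cn_0$. By (11), the process stops within distance $C\delta<R/4$, at a site $y^*$ within $2n_0$ of $I$. Then
$$U(y^*)\le hz_1+Cn_0,\qquad U(y^*)-U(y)\ge m'\big(\operatorname{dist}(y,I)-2n_0\big).$$
This proves (13).

Now let $n=\lfloor\delta/(m+h)\rfloor$, and define
$$D=\{y:\ -\lceil\delta/h\rceil<y_1-z_1<n,\ \ |y_i-z_i|<n\text{ for }i\ge2\}.$$
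On the upstream face of $\partial D$, (11) gives $U-hz_1\le-\delta+o(\delta)$. On the other faces, (13) gives $U-hz_1\le-\Phi+O(\eta)\delta$. Also $U(z)=hz_1+o(\delta)$.

By reversibility, the probability of going from $z$ to $\partial D$ without returning to $z$ is at most
$$\sum_{y\in\partial D}\frac{w(y)}{w(z)}\le e^{-2\Phi+O(\eta)\delta}.$$
Let $G(0,z;\xi)$ be the expected number of visits to $z$. Combining the last bound with (12) and Step 4 gives
$$G(0,z;\xi^2)\ge e^{2\Phi-O(\eta)\delta}\,\mathbf P_0(x\text{ pioneer}).\tag{14}$$

**Step 6: the trap is likely enough.** The terrains $\xi$ and $\xi^2$ differ at no more than $H^{1-c}$ sites, after decreasing $c$. All these sites are unfrozen and lie in $B(z,11R)$. There are $e^{o(\delta)}$ possible sets of such sites. Flipping any one set changes the measure by a factor of at most $e^{o(\delta)}$. Hence
$$\mathbb E\big[\mathbf 1\{x\text{ admissible}\}\,G(0,z;\xi^2)\big]\le e^{o(\delta)}\,\mathbb E\,G(0,z;\xi).$$

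Sum over $x$, using (10) and (14). The expected time spent at levels in $[5W/4,7W/4]$ is at least $e^{2\Phi-O(\eta)\delta}$. None of this time comes before $T_W$. By Lemma A.3(a), the expected amount after $T_{2W}$ is at most 1. The bound is uniform in the frozen configuration, and $\eta$ is arbitrary. ∎

### A.8 Proof of Theorem 5.5 and Corollary 5.6

**Critical temperature.** By Hölder's inequality, $a(x,y)$ is concave in $b$, and it is clearly nondecreasing. So $m(b)$ has both properties. The parameter $b$ is a bounded concave function of $h$. Thus $m(b(h))-h$ is concave in $h$, and negative for large $h$.

It is positive for all small $h$. This follows from (F2) when $K<\infty$, and from the constancy of $b$ when $K=\infty$. It therefore has exactly one zero, which defines $1/\alpha_c$.

**Speed.** Combine Lemmas 5.2–5.4, noting that $\log W=o(\delta_{d-1})$.

**Return.** Entropy relative to the uniform distribution is nonpositive, so $J\ge\alpha f(0)$. If $\rho>1$, Lemma A.8 gives $J\ge\alpha\varepsilon H$ with probability tending to one.

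If $\rho<1$, let $Y$ be the agent's expected discounted progress, so that $J\le Y$. Choose $h'\in(h,m)$. Let $f'$ solve (1) with $h'$ in place of $h$ and the same $b$. Inserting the agent's policy into (2) for $f'$ gives
$$f'(0)\ge f(0)+(h'-h)Y .$$
With probability tending to one, $f'(0)\le Cn_0$ by Lemma A.5, and $f(0)\ge-2\delta_d$ by Lemma A.6. Hence $J\le C\delta_d$.

**The corollary.** When $K=\infty$, $e^{-b}=\theta$, so $\alpha_c=1/m$ and $\rho=\alpha_c/\alpha$. A path from $0$ to $k\mathbf e_1$ visits at least $k$ distinct sites before it arrives. Therefore
$$\mathbb E\,e^{-a(0,k\mathbf e_1)}\le(p+(1-p)\theta)^k ,$$
and Jensen's inequality gives the bound on $\alpha_c$.

The Boltzmann policy of $Q^*$ incurs no penalty and has the same mean progress at every site. Its plain value is therefore constant, and its plain Q-function is $r$ plus a constant. ∎

### A.9 Proof of Theorem 6.1

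Write $\delta=\delta_d$. We estimate the denominator and the numerator in (F4).

**Denominator.** Since $h=0$, we have $f\le0$, so $\mathbb E\,w(0)\le2d$. The cube $B(0,L)$ is free with probability $e^{-CL^d}$. On that event, Lemma A.1(d),(a) gives $f(0)\ge-o(\delta)$. Thus $\mathbb E\,w(0)=e^{o(\delta)}$.

**Exceptional sites.** Let
$$\mathcal B=\{x:\ |f(x)+\delta|>3\eta\delta\}.$$
This is a stationary random set. An edge with an endpoint outside $\mathcal B$ has conductance $e^{-2\delta+O(\eta)\delta}$.

By (5), Lemma A.5 and Lemma A.6 with $j=d$, each block of side $R$ is disjoint from $\mathcal B$ on an event of probability tending to one. These events have bounded range of dependence in block units. By the Peierls bound, for $k\ge1$, the probability that a given block meets a $*$-cluster of $\mathcal B$ of diameter at least $(k-1)R$ is at most $\varepsilon_H^k$, where $\varepsilon_H\to0$.

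**Upper bound on the numerator.** Set $F(x)=x_1$ outside $\mathcal B$. On each cluster of $\mathcal B$, let $F$ be the lowest level of that cluster. Then $F(x)-x_1$ is stationary, with second moment at most $CR^2$. The gradient of $F$ vanishes on edges with both endpoints in $\mathcal B$. So the numerator is at most $CR^2e^{-2\delta+O(\eta)\delta}$.

**Lower bound on the numerator.** Let $F=x_1+\chi$ be any test function, and let $\mathcal E$ be its energy in (F4). Work in the plane spanned by $\mathbf e_1$ and $\mathbf e_2$, with the $*$-clusters of $\mathcal B$ in that plane.

By the cluster bound, with probability at least $1/2$ neither $0$ nor $n\mathbf e_1$ lies in a cluster or is enclosed by one. The exterior $*$-boundary of a finite planar $*$-cluster is connected by nearest-neighbor edges (Timár, 2013). So, on this event, there is a self-avoiding path from $0$ to $n\mathbf e_1$ outside $\mathcal B$. It follows the axis and detours along the boundaries of the clusters that meet the axis.

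Let $D_i$ be 2 plus the diameter of the cluster of $i\mathbf e_1$, with $D_i=2$ if there is no such cluster. Every edge of the path lies within distance $D_i$ of $i\mathbf e_1$ for some $0\le i\le n$. Bound $|F(n\mathbf e_1)-F(0)|$ by the sum of the absolute gradients along the path. Taking expectations and applying Cauchy–Schwarz to each edge gives
$$\frac n2-2\,\mathbb E|\chi(0)|\le C(n+1)\sum_{y\in\mathbb Z^2}\mathbb P(D_0\ge|y|)^{1/2}\,\big(e^{2\delta+O(\eta)\delta}\,\mathcal E\big)^{1/2}.$$
The sum over $y$ is at most $CR^2$. Divide by $n$ and let $n\to\infty$ to obtain $\mathcal E\ge e^{-2\delta-O(\eta)\delta}$.

Since $\eta$ is arbitrary, $\sigma^2=e^{-(2+o(1))\delta_d}$. ∎
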